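\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\Pb}{\P_b}
\newcommand{\Ps}{\P^\star}
\newcommand{\dm}{\mathsf d_\mu}
\newcommand{\dd}{\mathrm d}
\newcommand{\bi}{\mathbf i}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
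\newtheorem{assumption}{Assumption}

\title{The Optimal Geometry of Transport Ambiguity Sets for\\ Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Optimal-transport ambiguity sets are often conservative, and a growing literature responds by learning their center and ground cost from data. We determine how much such learning can achieve when one set must contain the true conditional distribution and serve a whole family of downstream losses. We assume that the truth differs from a base model by a bounded density ratio that is H\"older continuous in the context. For every base model and every family of losses with values in $[0,1]$, we characterize the smallest achievable certificate width, equivalently the worst downstream regret, up to powers of $\log n$ and an additive $O(1/n)$. The answer is a multiscale nearest-neighbor distance of the base model in the \emph{least favorable} metric induced by the losses. The lower bound holds for all data-dependent centers, costs, radii, and transports. The upper bound is attained by a $0$--$1$ cost that lets the adversary choose among $O(\log n)$ outcomes per scenario. No constant depends on the outcome space, the base model, or the losses. In particular, calibration attains the rate for estimating a single mean for all scalar losses of bounded variation, whereas $D$ linear losses already force the rate $n^{-1/D}$, up to logarithms, under every geometry.
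\end{abstract}

\section{Introduction}

One forecast usually supports many decisions. A utility uses the same outage forecast to stage crews, buy reserves, and check reliability targets, and a retailer uses one demand model for all of its stocking problems. Distributionally robust optimization (DRO) suits this arrangement. If an ambiguity set contains the true distribution, then every problem solved over it comes with a valid risk certificate.

The difficulty is that optimal-transport (OT) balls with this property can be very wide. A natural remedy is to adapt their geometry. \citet{zhou2026} learn a diagnostic transport from calibration data and use it to correct the center and the ground cost of a ball around a base model, before any decision problem is chosen. They prove upper bounds for scalar outcomes and propose the multivariate case as future work. Their results leave open the question behind this line of research: \emph{what is the best geometry, and how much conservatism can it remove?} Lower bounds for Wasserstein estimation do not answer it, because they fix the metric. A designer may use any cost, including one that is asymmetric, is not a metric, and depends on both the data and the losses.

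We answer the question for every base model $\Pb$ and every loss family $\cF$. Each mixture $\mu$ of losses defines a distance $\dm(y,y')=\E_{f\sim\mu}|f(y)-f(y')|$ between outcomes. Let $\rho_k$ be the mean $\dm$-radius of a ball of base probability $1/k$, maximized over $\mu$. Let $W_n$ be the smallest certificate width that a transport ball containing the truth can guarantee from $n$ calibration samples. Theorems~\ref{thm:cover}--\ref{thm:lower} show that
\begin{equation}\label{eq:main}
 c\,\frac{\Gamma_n-8/n}{(\log n)^{7/2}}\ \le\ W_n\ \le\ C\,(\log n)^{3/2}\,\Gamma_n+\frac2n,
 \qquad
 \Gamma_n=\max_{2\le k\le n}\Big(\frac kn\Big)^{\gamma}\rho_k .
\end{equation}
Here $n^{-\gamma}$ is the rate for estimating one conditional mean, so $\gamma=1/2$ without contexts. The constants do not depend on $\Pb$, on $\cF$, or on the size or dimension of the outcome space.

The designer chooses the cost, yet the rate is set by the worst metric that the losses induce. The reason is that a transport adversary can cancel the moves that lower a loss and keep those that raise it. A ball that is narrow for several losses therefore pins down their \emph{joint distribution}, which is much harder to learn than their means. For scalar outcomes and losses of bounded variation, this costs only logarithmic factors. For $D$-dimensional outcomes it imposes the rate $n^{-1/D}$, even if the only losses of interest are the $D$ coordinates.

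\paragraph{Related Work}
Containment guarantees for Wasserstein DRO \citep{mohajerin2018} rest on empirical transport rates \citep{dudley1969,weed2019}. For a fixed metric, matching lower bounds are known \citep{singh2018,nilesweed2022}. The closest such result is that of \citet{feldman2024}, who obtain instance-wise rates over bounded density-ratio neighborhoods in a fixed finite metric space, up to factors polylogarithmic in its size. We use the same kind of neighborhood, but optimize over all costs and allow arbitrary outcome spaces.

Transport costs have been learned from data \citep{blanchet2019cost}, trained against a decision objective under a coverage constraint \citep{ohnemus2025}, and induced by calibration diagnostics \citep{zhou2026}. Costs built from losses also appear in scenario reduction \citep{bertsimas2023} and decision-focused transport \citep{liu2026}. Sets with several transport budgets exploit independence \citep{chaouach2023} or localize the adversary \citep{papagoudis2026}. These papers study particular families of geometries. To our knowledge, neither a lower bound over all learned geometries nor a construction matching one was known. Our lower bound also covers sets with several budgets.

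Finally, one can give up containment. Radii of order $n^{-1/2}$ then suffice for a prescribed problem \citep{blanchet2019rwpi,gao2023}, but the guarantee no longer extends to every loss. Our results quantify the price of keeping it. We credit the tools used in the proofs where they appear.

\section{Problem Setup}

Outcomes lie in a standard Borel space $\cY$. Contexts lie in $[0,1]^d$ with the maximum norm, and $d=0$ means that there is no context. We fix a target context $x_0$ and write $\Pb$ and $\Ps$ for the base and true outcome distributions there. The losses of interest form an arbitrary nonempty family $\cF$ of measurable functions $\cY\to[0,1]$. We write $\Q f=\int f\,\dd\Q$.

The calibration data $\cD=\{(X_i,Y_i)\}_{i=1}^n$ are expressed in the base coordinates at $x_0$. For a scalar raw outcome $y_i$ and base CDF $F_b$, this means $Y_i=F_b^{-1}(F_b(y_i\mid X_i)\mid x_0)$, as in \citet{zhou2026}. For vectors one can use the transform of \citet{rosenblatt1952}. A calibrated base model then gives $Y_i\sim\Pb$ at every context. We describe miscalibration by a density ratio.

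\begin{assumption}[Bounded miscalibration]\label{ass}
Fix $M\ge2$ and $\beta\in(0,1]$. The calibration pairs are i.i.d., and $X_i$ has a density bounded below by $1/M$ on $[0,1]^d$. Given $X_i=x$, the outcome $Y_i$ has density $g_x$ with respect to $\Pb$, where
\[
 1/M\le g_x(y)\le M,\qquad |g_x(y)-g_{x'}(y)|\le\|x-x'\|^\beta\qquad\text{for all }x,x',y.
\]
The target $\Ps$ has density $g^\star=g_{x_0}$.
\end{assumption}

No smoothness in $y$ is assumed. We put $\gamma=\beta/(2\beta+d)$. The positive constants $c,C,n_0$ depend only on $(d,\beta,M)$ unless stated otherwise.

A \emph{transport ball} consists of a standard Borel source space $\cS$, a center $\nu$ on $\cS$, a measurable cost $\mathsf c:\cS^2\to[0,\infty]$ with $\mathsf c(s,s)=0$, a radius $\varepsilon\in[0,\infty)$, and a measurable map $T:\cS\to\cY$. It is the set
\begin{equation}\label{eq:ball}
 \cU=\big\{\operatorname{Law}(T(S')):\ (S',S)\text{ is a random pair},\ S\sim\nu,\ \E\,\mathsf c(S',S)\le\varepsilon\big\}.
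\end{equation}
We call such pairs \emph{feasible}. Taking $T$ to be the identity gives all the usual OT balls with lower semicontinuous costs. Taking $T$ to be a diagnostic transport gives the sets of \citet{zhou2026}. The \emph{width} of $\cU$ is
\[
 w(\cU)=\sup_{f\in\cF}\ \sup_{\Q,\Q'\in\cU}(\Q f-\Q'f).
\]

The width measures decision quality. A \emph{task} is a decision problem in which each loss $\ell(z,\cdot)$ equals $a$, $a+f$, or $a-f$ for some $a\in\R$ and $f\in\cF$. Let $\cL^\star(z)=\Ps\ell(z,\cdot)$ and $v^\star=\inf_z\cL^\star(z)$. Let $\widehat z$ minimize $R(z;\cU)=\sup_{\Q\in\cU}\Q\ell(z,\cdot)$, with value $\widehat v$.

\begin{proposition}[Width and regret]\label{prop:regret}
Suppose $\Ps\in\cU$. Every task satisfies $0\le\cL^\star(\widehat z)-v^\star\le\widehat v-v^\star\le w(\cU)$. Conversely, the supremum of the regret $\cL^\star(\widehat z)-v^\star$ over tasks with two decisions is at least $w(\cU)/2$.
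\end{proposition}

A \emph{rule} maps the data, possibly with randomization, to a transport ball $\widehat\cU$. All five components of the ball may depend on $\cD$, $\Pb$, and $\cF$. For a miscoverage level $\alpha\in[1/n,1/3]$, let $W_n$ be the infimum of all $w$ for which some rule satisfies
\begin{equation}\label{eq:goal}
 \Pr\{\Ps\in\widehat\cU\text{ and }w(\widehat\cU)\le w\}\ge1-\alpha
 \quad\text{under every law in Assumption~\ref{ass}.}
\end{equation}
As usual, we consider rules for which this event is universally measurable, jointly in the data and in any Borel parametrization of $g$.

\section{Proposed Framework}

Our construction has two parts. It first uses $\Pb$ and $\cF$ to find, at each resolution, a way of perturbing outcomes that changes every loss only slightly on average. It then gives the adversary as many of these perturbations as the statistical error at that resolution requires.

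\subsection{Loss-adapted transport kernels}

For a finitely supported probability $\mu$ on $\cF$ and an integer $k\ge2$, define
\begin{gather}
 \dm(y,y')=\int|f(y)-f(y')|\,\mu(\dd f),\qquad
 r_{\mu,k}(y)=\inf\big\{t\ge0:\Pb\{y':\dm(y,y')\le t\}>1/k\big\},\notag\\
 \rho_k=\sup_\mu\int r_{\mu,k}\,\dd\Pb,\qquad
 \Gamma_n=\max_{2\le k\le n}(k/n)^\gamma\rho_k.\label{eq:Gamma}
\end{gather}
Informally, $r_{\mu,k}(y)$ is the distance from $y$ to the nearest of $k$ base scenarios. It takes values in $[0,1]$ and is $1$-Lipschitz for $\dm$ by the triangle inequality. In particular, it is measurable.

A \emph{kernel} is a symmetric measurable function $K:\cY^2\to[0,\infty)$ with $\int K(y,y')\,\Pb(\dd y')=1$ for all $y$. We write $Ku(y)=\int K(y,y')u(y')\,\Pb(\dd y')$ and
\[
 \operatorname{cost}(K)=\sup_{f\in\cF}\iint|f(y)-f(y')|\,K(y,y')\,\Pb(\dd y)\Pb(\dd y').
\]

\begin{lemma}[One kernel for all losses]\label{lem:kernel}
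For every $k\ge2$ there is a kernel $K\le k$ with $\operatorname{cost}(K)\le4\rho_k$. The kernel $K\equiv1$ has cost at most $2\rho_2$.
\end{lemma}

Let $K_0\equiv1$, and for $j\ge1$ let $K_j$ be the kernel given by Lemma~\ref{lem:kernel} with $k=2^j$. These kernels use no calibration data. When $\cF$ and the support of $\Pb$ are finite, each is found by a linear program.

\subsection{Scenario reformulation}

Let $\cA$ be a random list of outcomes of fixed length. The associated \emph{list ball} is
\begin{equation}\label{eq:list}
 \big\{\operatorname{Law}(Y'):\ Y'\text{ is coupled with }\cA\text{ so that }\Pr\{Y'\notin\cA\}\le\varepsilon\big\}.
\end{equation}
This is a transport ball. Its source points are lists, $T$ returns the first entry, and $\mathsf c(s',s)=\1\{T(s')\notin s\}$. At radius zero it is a random-set model in the sense of \citet{dempster1967}. Appendix~\ref{app:ass} gives conditions under which it can be replaced by an ordinary OT ball on $\cY$.

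The adversary can select any entry of the list at no cost, and can leave the list with probability at most $\varepsilon$. Hence every loss with values in $[0,1]$ satisfies
\begin{equation}\label{eq:scenario}
 \E\max_{y\in\cA}\ell(z,y)\ \le\ R(z;\cU)\ \le\ \E\max_{y\in\cA}\ell(z,y)+\varepsilon.
\end{equation}
Up to $\varepsilon$, the robust problem is therefore an ordinary stochastic program over lists. It is convex whenever $\ell$ is convex in $z$, however $\ell$ depends on $y$. For a convex piecewise-affine loss and a polyhedral decision set, its sample average approximation is a linear program.

\subsection{Computational algorithm}

For $j\ge1$, set
\begin{equation}\label{eq:params}
 h_j=\Big(\frac{2^j\log n}{n}\Big)^{1/(2\beta+d)},\qquad
 \delta_j=12Mh_j^\beta=12M\Big(\frac{2^j\log n}n\Big)^\gamma .
\end{equation}
Let $J$ be the largest integer with $\sum_{j=1}^J\delta_j\le1/(4M)$, and let $L=\lceil M^2\log(2n)\rceil$. For $n\ge n_0$ we have $J\ge1$, $h_J\le1$, and $2^J\le n$. Let $H_j(y,y')$ be the integral kernel of the product $K_jK_{j+1}\cdots K_J$. It integrates to one in each argument and is bounded by $2^j$.

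Algorithm~\ref{alg} estimates each smoothed ratio $H_jg^\star$ with its own bandwidth. It combines these estimates into a corrected center and builds a list around each draw from that center.

\begin{algorithm}[ht]
\caption{Loss-adapted list ball}\label{alg}
\begin{algorithmic}[1]
\Require Base model $\Pb$, kernels $K_0,\dots,K_J$, data $\cD$, context $x_0$.
\State For $1\le j\le J$, let $\widehat q_j(y)$ be the average of $H_j(y,Y_i)$ over all $i$ with $\|X_i-x_0\|\le h_j$. Set $\widehat q_j\equiv1$ if there is no such $i$.
\State Form $\widetilde p=1+\sum_{j=1}^J(\widehat q_j-K_{j-1}\widehat q_j)$. Clip it to $[1/(2M),2M]$ and normalize it to a density $\widehat p$.
\State Draw $V_0\sim\widehat p\,\Pb$.
\State Select level $j\in\{1,\dots,J\}$ with probability $4M\delta_j$ and draw $V_1\sim K_{j-1}(V_0,\cdot)\Pb$. With the remaining probability, set $V_1=V_0$.
\State For $a\in\{0,1\}$, draw $V_{a,1},\dots,V_{a,L}$ independently from $K_J(V_a,\cdot)\Pb$.
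\State \Return the list ball $\widehat\cU$ of radius $\varepsilon=1/n$ for the law of the list $\cA$ of all $2L+2$ points in steps 3--5.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We first establish containment and a risk certificate for Algorithm~\ref{alg}. We then show that no geometry improves on it by more than logarithmic factors. Appendix~\ref{app:proofs} contains the proofs.

\subsection{Valid radius selection}

\begin{theorem}[Distributional coverage]\label{thm:cover}
Under Assumption~\ref{ass} and for $n\ge n_0$, the set returned by Algorithm~\ref{alg} satisfies $\Pr\{\Ps\in\widehat\cU\}\ge1-1/n$.
\end{theorem}

The radius is only $1/n$, because the lists carry almost all of the uncertainty. The choice between $V_0$ and $V_1$ corrects the estimation error at the resolutions that the data can see. The choice among the other entries corrects the part of $g^\star$ that is too fine to estimate.

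\subsection{Decision risk certificate}

\begin{theorem}[Width and excess decision loss]\label{thm:width}
For $n\ge n_0$ and every dataset, the set returned by Algorithm~\ref{alg} satisfies
\[
 w(\widehat\cU)\le C(\log n)^{1+\gamma}\,\Gamma_n+2/n .
\]
Consequently, under Assumption~\ref{ass} and with probability at least $1-1/n$, the same quantity bounds the regret and the certificate gap $\widehat v-v^\star$ of all tasks simultaneously.
\end{theorem}

The two factors in $\Gamma_n$ have separate roles. Sets of base probability $1/k$ can be estimated to relative error $(k/n)^\gamma$. Misplacing a unit of mass at that resolution changes the losses by about $\rho_k$.

\subsection{Statistical limits of calibration}

The lower bound uses only the following property of transport balls.

\begin{lemma}[Cancellation]\label{lem:cancel}
Any two distributions in a transport ball $\cU$ have a coupling $\pi$ such that
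\[
 \int|f(y)-f(y')|\,\pi(\dd y,\dd y')\le2w(\cU)\qquad\text{for all }f\in\cF .
\]
The same holds if \eqref{eq:ball} imposes any family of budgets $\E\,\mathsf c_i(S',S)\le\varepsilon_i$ on the same pair, where each cost is nonnegative and vanishes on the diagonal.
\end{lemma}

\begin{theorem}[Lower bound for every geometry]\label{thm:lower}
Let $n\ge n_0$ and $\alpha\le1/3$. For every $\cY$, $\Pb$, and $\cF$, any rule satisfying \eqref{eq:goal} has
\[
 w\ \ge\ c\,\frac{\Gamma_n-8/n}{(\log n)^{7/2}} .
\]
This remains true if the rule may use several budgets as in Lemma~\ref{lem:cancel}, and if \eqref{eq:goal} is required only for uniform contexts and ratios in $[1/2,3/2]$.
\end{theorem}

Since $\gamma\le1/2$, Theorems~\ref{thm:cover}--\ref{thm:lower} prove \eqref{eq:main}. By Proposition~\ref{prop:regret}, half of the lower bound also applies to the worst regret of the robust decisions themselves.

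The main obstacle in Theorem~\ref{thm:lower} is that the space is arbitrary. The usual proof places independent bumps on well-separated cells. In high dimension, concentration of measure can prevent such cells from carrying appreciable mass. We instead sample losses from the least favorable mixture, give them harmonic weights, and evaluate a smooth Gaussian field at the weighted loss vector. The weights are large enough to decorrelate distant outcomes, so the field is hard to learn. Their sum is small enough that a narrow ball would have to learn it.

Maximizing over base models gives a criterion that involves only the losses. Let $N(t)\le\infty$ be the supremum of the number of outcomes that are pairwise more than $t$ apart in some $\dm$. Put
\[
 \Psi_n=\sup\big\{t\min\{1,N(t)/n\}^\gamma:\ 0<t\le1,\ N(t)\ge2\big\},\qquad\sup\emptyset=0 .
\]

\begin{corollary}[Worst base model]\label{cor:packing}
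For every loss family and $n\ge2$, we have $\Psi_n\le\sup_{\Pb}\Gamma_n\le2\Psi_n\log n+1/n$.
\end{corollary}

Uniform estimation of means is controlled by the \emph{logarithm} of the number of distinguishable \emph{losses}. Transport ambiguity sets instead pay for the \emph{number} of distinguishable \emph{outcomes}.

\section{Examples}

In this section $\widetilde\Theta$ hides powers of $\log n$ and constants that depend on the example.

\begin{corollary}[Optimal rates]\label{cor:examples}
\leavevmode
\begin{enumerate}
\item[($a$)] Let $\cY=\R$, and suppose the losses have uniformly bounded total variation. For any base model under which some loss is not almost surely constant, $W_n=\widetilde\Theta(n^{-\gamma})$.
\item[($b$)] Let $\cY=[0,1]^D$, and suppose $\Pb$ has a bounded density. If $\cF$ consists of $1$-Lipschitz losses and contains the $D$ coordinates, then $W_n=\widetilde\Theta(n^{-\min\{\gamma,1/D\}})$.
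\item[($c$)] For $\cY$ and $\Pb$ as in ($b$), the same rate holds when $\cF$ consists of the indicators of all closed halfspaces.
\end{enumerate}
\end{corollary}

\subsection{Scalar outcomes}

Part ($a$) covers all monotone and all quasiconvex losses with values in $[0,1]$. One ambiguity set serves all of them at essentially the rate of a single mean.

The choice of geometry matters here. Take a uniform base on $[0,1]$, and push a type-1 Wasserstein ball of radius $\varepsilon\le1/8$ through any increasing homeomorphism $T$, as in diagnostic-transport DRO. Moving the mass of $[1/2-s,1/2]$ to $1/2$ costs $s^2/2$ and raises the probability of $\{y\ge T(1/2)\}$ by $s$. The width for threshold events is therefore at least $\sqrt{2\varepsilon}$. At a radius of order $n^{-\gamma}$, this is the square root of the optimal rate.

\subsection{Multivariate outcomes}

Part ($b$) determines what a multivariate extension of diagnostic-transport DRO can achieve. Up to logarithms, the scalar rate survives exactly when
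\[
 D\le2+d/\beta .
\]
Above this threshold, no copula-based transport or learned cost improves the exponent $1/D$ under Assumption~\ref{ass}, and $D$ linear losses are as hard as all Lipschitz losses.

The obstruction comes from the transport form of the set. Local averages estimate the $D$ conditional means to within $O(n^{-\gamma})$ with any fixed confidence. The set of all distributions whose means match these estimates to that accuracy then contains $\Ps$ and has width $O(n^{-\gamma})$ for the coordinates, for every $D$.

\section{Conclusion}

We characterized the optimal geometry of transport ambiguity sets, up to logarithmic factors, for every base model and every bounded loss family. The least favorable loss-induced metric sets the rate, and a $0$--$1$ cost on short scenario lists attains it.

Several limitations remain. We have not determined the logarithmic factors. The construction assumes known $M$ and $\beta$, and we do not claim that its kernels can be computed efficiently for every infinite loss family. The lower bound concerns sets that contain the truth and serve all tasks at once. It does not cover a geometry tuned to a single optimal decision, intersections of balls with separate couplings, or entropically regularized balls. Finding the optimal rates for the last two classes is a natural next step.

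\clearpage
\appendix
\begin{center}{\Large\bfseries Appendices}\end{center}

\section{Discussion of the regularity assumptions}\label{app:ass}

\paragraph{The source space.}
Suppose $\Pb$ is atomless and $\cF$ is totally bounded in the supremum norm, as it is for a continuous loss on compact decision and outcome sets. Then the upper bound can be attained with $\cS=\cY$ and $T$ equal to the identity.

Given $\eta>0$, partition $\cY$ into finitely many pieces on which every $f\in\cF$ varies by at most $\eta$. An atomless law can be mapped measurably onto any law on a standard Borel space. Doing so on each piece gives a map $u\mapsto\cA(u)$ with two properties when $u\sim\widehat p\,\Pb$: the list $\cA(u)$ has the law in Algorithm~\ref{alg}, and its first entry lies almost surely in the same piece as $u$. Use the center $\widehat p\,\Pb$, the radius $1/n$, and the cost $\1\{y\notin\{u\}\cup\cA(u)\}$. By gluing couplings along the list, this ball contains $\widehat\cU$. Adding $u$ to the list increases the range of each loss by at most $\eta$, so the bound of Theorem~\ref{thm:width} increases by at most $\eta$.

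\paragraph{The density ratio.}
Theorem~\ref{thm:lower} extends to any larger model, including the one of \citet{zhou2026} in which only the diagnostic CDF is H\"older in the context. The upper bound, however, needs some link between the truth and the base model.

\begin{proposition}[The ratio bound cannot be dropped]\label{prop:lines}
Let $d=0$, let $q$ be prime, and let $\cF$ consist of the indicators of the affine lines in $\cY=\mathbb F_q^2$. Under Assumption~\ref{ass}, $W_n=\widetilde O(n^{-1/2})$ uniformly over $q$ and $\Pb$. In contrast, fix $n$ and let $q$ be sufficiently large. Then any rule that satisfies \eqref{eq:goal} with $\alpha=1/3$ for \emph{all} distributions on $\cY$ has $w\ge1/40$.
\end{proposition}

This family has VC dimension at most two. Transport balls can thus fail completely, in the distribution-free setting, on a family whose means are easy to estimate uniformly.

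\section{Detailed proofs}\label{app:proofs}

Norms and inner products of functions on $\cY$ are taken with respect to $\Pb$.

\subsection{Proof of Proposition~\ref{prop:regret}}

Containment gives $\cL^\star(z)\le R(z;\cU)\le\cL^\star(z)+w(\cU)$ for all $z$. Hence $v^\star\le\cL^\star(\widehat z)\le\widehat v\le v^\star+w(\cU)$.

For the converse, fix $\eta>0$. Choose $f\in\cF$ and $\Q,\Q'\in\cU$ with $\Q f-\Q'f>w(\cU)-2\eta$. For one of the choices $\ell(1,\cdot)=\pm f$, we have $R(1;\cU)-\cL^\star(1)>w(\cU)/2-\eta$. Let $\ell(0,\cdot)$ be the constant $R(1;\cU)-\eta$. The robust decision is $\widehat z=0$, and its regret exceeds $w(\cU)/2-2\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:kernel}}

We first treat one mixture $\mu$, using the clustering step of \citet{charikar2002}. Write $r=r_{\mu,k}$ and fix $\eta>0$. Start from $E_1=\cY$. While $E_i$ is nonempty, choose $y_i\in E_i$ with $r(y_i)\le\inf_{E_i}r+\eta$, and set
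\[
 E_{i+1}=\{y\in E_i:\dm(y,y_i)>2r(y)+2\eta\}.
\]
For $i<l$ we have $\dm(y_i,y_l)>2r(y_l)+2\eta\ge2\max\{r(y_i),r(y_l)\}$. The closed balls of radius $r(y_i)$ around the $y_i$ are therefore disjoint. Each has mass at least $1/k$, so the process stops after at most $k$ steps.

Assign each $y$ to its nearest center, breaking ties by index. That center is within $2r(y)+2\eta$ of $y$. The cell $B_i$ of $y_i$ contains the ball around $y_i$, so $\Pb(B_i)\ge1/k$. Thus $K=\sum_i\1_{B_i\times B_i}/\Pb(B_i)$ is a kernel bounded by $k$. The triangle inequality through the centers gives
\begin{equation}\label{eq:onemu}
 \iint\dm K\,\dd\Pb\,\dd\Pb\le2\int(2r+2\eta)\,\dd\Pb\le4\rho_k+4\eta .
\end{equation}

Next we pass from one mixture to all losses, in the spirit of the reweighting argument of \citet{chazelle1989}. The kernels bounded by $k$, identified up to null sets, form a convex weakly compact subset of $L^2(\Pb\otimes\Pb)$. The left side of \eqref{eq:onemu} is affine and weakly continuous in $K$, and affine in $\mu$. The minimax theorem \citep{fan1953} gives
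\[
 \min_K\sup_\mu\iint\dm K\,\dd\Pb\,\dd\Pb=\sup_\mu\min_K\iint\dm K\,\dd\Pb\,\dd\Pb\le4\rho_k .
\]
Point masses $\mu$ give $\operatorname{cost}(K)\le4\rho_k$. If a symmetric representative of $K$ fails the marginal condition on a null set of rows, we set those rows and the corresponding columns to $1$.

Finally, two balls of mass greater than $1/2$ intersect. Hence $\dm(y,y')\le r_{\mu,2}(y)+r_{\mu,2}(y')$, and integrating proves the claim for $K\equiv1$. \qed

\subsection{Proof of Theorem~\ref{thm:cover}}

Put $q_j=H_jg^\star$ for $0\le j\le J$. Then $q_0\equiv1$, $q_{j-1}=K_{j-1}q_j$, and $q_J=K_Jg^\star$. Each $q_j$ is a density with values in $[1/M,M]$. Let $e_j=q_j-\widehat q_j$, and let $\bar e_j$ be $e_j$ clipped to $[-\delta_j,\delta_j]$.

\paragraph{Estimation error.}
By \eqref{eq:params}, $nh_j^d=144M^22^j\log n/\delta_j^2$. The number $n_j$ of contexts within $h_j$ of $x_0$ is binomial with mean at least $nh_j^d/M$. By the Chernoff bound, $n_j\ge72M2^j\log n/\delta_j^2$ except with probability $n^{-6}$.

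Fix $y$ and condition on such contexts. The summands $H_j(y,Y_i)$ are independent, lie in $[0,2^j]$, and have second moments at most $2^jM$. Their means are within $h_j^\beta\le\delta_j/2$ of $q_j(y)$. Bernstein's inequality bounds the conditional probability of $|e_j(y)|>\delta_j$ by
\[
 2\exp\Big(-\frac{n_j\delta_j^2}{12M2^j}\Big)\le2n^{-6}.
\]
Since $|e_j|\le\max\{2^j,M\}\le n$, we obtain $\E\|e_j-\bar e_j\|_1\le3n^{-5}$.

\paragraph{An idealized center.}
Telescoping gives $\widetilde p=q_J-\sum_{j=1}^J(e_j-K_{j-1}e_j)$. Define
\[
 p^\circ=q_J-\sum_{j=1}^J(\bar e_j-K_{j-1}\bar e_j).
\]
The sum has integral zero and is bounded by $2\sum_j\delta_j\le1/(2M)$. So $p^\circ$ is a density with values in $[1/(2M),2M]$. Kernels contract the $L^1$ norm and $J\le n$, so $\E\|\widetilde p-p^\circ\|_1\le6n^{-4}$. By Markov's inequality, $\|\widetilde p-p^\circ\|_1\le1/(4n)$ with probability at least $1-24n^{-3}\ge1-1/n$.

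Fix data for which this holds. Clipping $\widetilde p$ does not increase its distance to $p^\circ$, and normalizing at most doubles it. The total variation distance between $\widehat p\,\Pb$ and $p^\circ\Pb$ is therefore at most $1/(4n)$. Let $\cA^\circ$ be the list generated from $V_0\sim p^\circ\Pb$. It can be coupled with $\cA$ so that the two differ with probability at most $1/(4n)$. We now use $\cA^\circ$ to produce an outcome with law $\Ps$.

\paragraph{Coarse correction.}
Let $u_j=\delta_j-\bar e_j$, which takes values in $[0,2\delta_j]$. If level $j$ was selected, set $V=V_1$ with probability
\[
 \frac{u_j(V_0)}{4M\delta_j\,p^\circ(V_0)}\le1 .
\]
In all other cases set $V=V_0$. Level $j$ removes the density $u_j$ and, by symmetry of $K_{j-1}$, deposits the density $K_{j-1}u_j$. Kernels preserve constants, so $V$ has density
\[
 p^\circ-\sum_j(u_j-K_{j-1}u_j)=p^\circ+\sum_j(\bar e_j-K_{j-1}\bar e_j)=q_J .
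\]

\paragraph{Fine correction.}
Extend the $L$ draws attached to $V$ to an infinite conditionally i.i.d.\ sequence from $K_J(V,\cdot)\Pb$. Accept a draw $y$ with probability $g^\star(y)/M$, and let $Y'$ be the first accepted draw. Given $V=v$, its density is $K_J(v,y)g^\star(y)/q_J(v)$. Integrating against $q_J(v)\Pb(\dd v)$ gives $g^\star(y)$, so $Y'\sim\Ps$.

Each trial succeeds with probability $q_J(V)/M\ge M^{-2}$. Hence $\Pr\{Y'\notin\cA^\circ\}\le e^{-L/M^2}\le1/(2n)$, and $\Pr\{Y'\notin\cA\}\le3/(4n)$. By \eqref{eq:list}, $\Ps\in\widehat\cU$. \qed

\subsection{Proof of Theorem~\ref{thm:width}}

Applying \eqref{eq:scenario} to $f$ and $1-f$ gives
\[
 w(\widehat\cU)\le\frac2n+\sup_{f\in\cF}\E\Big[\max_\cA f-\min_\cA f\Big].
\]
The entries of $\cA$ form a tree with edges $V_0V_1$ and $V_aV_{a,l}$. The range of $f$ on $\cA$ is at most the sum of its absolute increments along these edges.

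We have $\widehat p\le4M^2$ for every dataset. The density of $V_1$ is a mixture of $\widehat p$ and the functions $K_{j-1}\widehat p$, so it obeys the same bound. Lemma~\ref{lem:kernel} then gives
\[
 w(\widehat\cU)\le\frac2n+64M^3\sum_{j=1}^J\delta_j\,\rho_{\max\{2,2^{j-1}\}}+32M^2L\,\rho_{2^J}.
\]
By \eqref{eq:Gamma} and \eqref{eq:params}, each term $\delta_j\rho_{\max\{2,2^{j-1}\}}$ is at most $C(\log n)^\gamma\Gamma_n$, and so is $\delta_J\rho_{2^J}$. The $\delta_j$ grow geometrically, so maximality of $J$ gives $1/(4M)<\sum_{j\le J+1}\delta_j\le C\delta_J$. Hence $\rho_{2^J}\le C(\log n)^\gamma\Gamma_n$. Since $J,L\le C\log n$, the width bound follows. The last assertion follows from Theorem~\ref{thm:cover} and Proposition~\ref{prop:regret}. \qed

\subsection{Proof of Lemma~\ref{lem:cancel}}

Let $(S',S)$ be feasible and fix $f\in\cF$. Let $S^+$ and $S^-$ be the members of $\{S',S\}$ with the larger and the smaller value of $f\circ T$. Each cost is nonnegative and vanishes on the diagonal, so $(S^+,S)$ and $(S^-,S)$ are feasible. Hence
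\[
 \E|f(T(S'))-f(T(S))|=\E f(T(S^+))-\E f(T(S^-))\le w(\cU).
\]
The pair $(S',S)$ does not depend on $f$. Given two distributions in $\cU$, glue their feasible pairs along $S$ and apply the triangle inequality. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume $\Gamma_n\ge8/n$. Fix $k$ attaining the maximum in \eqref{eq:Gamma}, so that $\rho_k\ge8/n$. Choose $\mu$ such that $r=r_{\mu,k}$ satisfies $\int r\,\dd\Pb\ge\rho_k/2$.

\subsubsection{Choosing a scale}

We have $\int_{2/n}^1\Pb\{r>s\}\,\dd s\ge\rho_k/2-2/n\ge\rho_k/4$, while $\int_{2/n}^1\dd s/s<\log n$. Hence some $s\in[2/n,1]$ satisfies $s\,\Pb\{r>s\}\ge\rho_k/(4\log n)$. Put
\[
 t=s/2,\qquad\chi=\min\{1,(r-t)_+/t\},\qquad E=\{r>t\},\qquad\sigma^2=\|\chi\|_2^2 .
\]
The function $\chi$ is $(1/t)$-Lipschitz for $\dm$, vanishes outside $E$, and equals one on $\{r>s\}$. Moreover,
\begin{equation}\label{eq:scale}
 \frac1n\le t\le\frac12,\qquad t\sigma^2\ge\frac{\rho_k}{8\log n},\qquad
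 \Pb\{y':\dm(y,y')\le t\}\le\frac1k\quad\text{for }y\in E .
\end{equation}

\subsubsection{An embedding with harmonic weights}

Let $b=1+6\log(2n)$ and $m=\lfloor b/t\rfloor\le bn$. Set $a_j=b/(tj)$ for $1\le j\le m$, so that
\begin{equation}\label{eq:weights}
 \sum_{j=1}^ma_j\le\frac bt(1+\log m)\le\frac{C\log^2n}{t}.
\end{equation}
Draw $f_1,\dots,f_m$ independently from $\mu$, and define
\[
 \Xi(y)=(a_jf_j(y))_{j\le m}\in\R^m,\qquad\kappa(y,y')=\exp\big(-\tfrac12\|\Xi(y)-\Xi(y')\|_2^2\big).
\]
Fix $y,y'$ with $\dm(y,y')>t$, and write $\Delta_f=|f(y)-f(y')|\le1$. The $j$th factor of $\kappa(y,y')$ is at most $1-\frac13\1\{j\le b\Delta_{f_j}/t\}$, because $e^{-1/2}<2/3$. By independence,
\[
 \E\kappa(y,y')\le\exp\Big(-\frac13\sum_{j=1}^m\mu\{f:j\le b\Delta_f/t\}\Big)
 =\exp\Big(-\frac13\int\lfloor b\Delta_f/t\rfloor\,\mu(\dd f)\Big)\le e^{-(b-1)/3}=\frac1{(2n)^2}.
\]
Since $\kappa^2\le\kappa$, we can fix $f_1,\dots,f_m$ so that $\kappa\1\{\dm>t\}$ has Hilbert--Schmidt norm at most $1/(2n)\le1/(2k)$.

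On $E\times E$, the symmetric function $\kappa\1\{\dm\le t\}$ has row integrals at most $1/k$ by \eqref{eq:scale}. By the Schur test, its operator norm is at most $1/k$. Adding the two parts, the integral operator with kernel $\kappa$ satisfies
\begin{equation}\label{eq:op}
 \|\kappa\|_{L^2(E)\to L^2(E)}\le\lambda:=\frac3{2k}\le\frac34 .
\end{equation}

\subsubsection{A random test function}

Let $\xi=(\xi_\bi)$ be independent standard Gaussians indexed by multi-indices $\bi\in\{0,1,\dots\}^m$. The Bargmann--Fock field
\[
 \Phi(v)=e^{-\|v\|_2^2/2}\sum_\bi\xi_\bi\frac{v^\bi}{\sqrt{\bi!}},\qquad v\in\R^m,
\]
is almost surely continuous. Its covariance is $e^{-\|v-v'\|_2^2/2}$, so it is stationary. Define
\[
 \psi(y)=\chi(y)\sin\Phi(\Xi(y)),\qquad\varphi=\psi-\Pb\psi .
\]
Then $|\varphi|\le2$ and $\|\varphi\|_2\le\sigma$. We need three further properties.

\paragraph{Size.}
For jointly Gaussian standard variables $G,G'$ with correlation $\kappa\in[0,1]$,
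\[
 \E[\sin G\sin G']=e^{-1}\sinh\kappa\le\tau\kappa,\qquad\tau=e^{-1}\sinh1>0.4 .
\]
Thus $\E\|\psi\|_2^2=\tau\sigma^2$, while $\E(\Pb\psi)^2\le\tau\lambda\sigma^2$ by \eqref{eq:op}. It follows that
\begin{equation}\label{eq:size}
 \E\|\varphi\|_2^2\ge\tau\sigma^2/4\ge\sigma^2/10 .
\end{equation}

\paragraph{Small correlation with every fixed function.}
For all $u\in L^2(\Pb)$,
\begin{equation}\label{eq:subg}
 \log\E e^{\langle u,\varphi\rangle}\le\lambda\|u\|_2^2/2 .
\end{equation}
To prove this, consider the linear map from square-summable coefficients $\xi$ to $\chi\cdot(\Phi\circ\Xi)\in L^2(\Pb)$. Its product with its adjoint has kernel $\chi(y)\kappa(y,y')\chi(y')$, so its norm is at most $\sqrt\lambda$ by \eqref{eq:op}.

Truncate the series to finitely many coefficients. The sine is odd and $1$-Lipschitz, and centering contracts $L^2$. Hence $\langle u,\varphi\rangle$ is an odd function of the coefficients with Lipschitz constant at most $\sqrt\lambda\|u\|_2$. A mean-zero $A$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\log\E e^F\le A^2/2$ \citep[Theorem~5.5]{blm2013}. Removing the truncation by bounded convergence gives \eqref{eq:subg}.

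\paragraph{Lipschitz continuity at most points.}
Put $B=\sqrt{2\log(4mn^5)}\le C\sqrt{\log n}$. There are at most $m^l$ multi-indices of order $l$. By a union bound, $|\xi_\bi|\le B\sqrt{|\bi|+1}$ holds for all $\bi$ except with probability
\[
 \sum_{l\ge0}2m^l(4mn^5)^{-(l+1)}\le n^{-5}.
\]
For $|\bi|=l$ we have $\bi!\le l!$. The multinomial theorem therefore gives
\[
 \sum_{|\bi|=l}\frac{|v^\bi|}{\sqrt{\bi!}}\le\sqrt{l!}\sum_{|\bi|=l}\frac{|v^\bi|}{\bi!}=\frac{\|v\|_1^l}{\sqrt{l!}} .
\]
On the event above, every $v$ with $\|v\|_1\le1$ thus satisfies
\[
 |\Phi(v)-\Phi(0)|\le B\|v\|_1\Big(\frac12+\sum_{l\ge1}\sqrt{\frac{l+1}{l!}}\Big)\le5B\|v\|_1 .
\]
Since $5B\ge2$, it follows that $|\sin\Phi(v)-\sin\Phi(0)|\le5B\|v\|_1$ for all $v\in\R^m$.

By stationarity, the same statement holds with the same probability around any fixed point in place of $0$. Let $Z_\xi$ be the set of $y$ for which it fails around $\Xi(y)$. Then $\E\Pb(Z_\xi)\le n^{-5}$, and for all $y,y'$,
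\begin{equation}\label{eq:lip}
 |\psi(y)-\psi(y')|\le\frac{\dm(y,y')}t+5B\sum_{j=1}^ma_j|f_j(y)-f_j(y')|+2\cdot\1\{y\in Z_\xi\}.
\end{equation}

\subsubsection{The data do not reveal the test function}

Let $\delta=c_0(k/n)^\gamma$, where $c_0\le1/2$ is chosen below. Take uniform contexts and
\[
 g_x(y)=1+\tfrac12\big(\delta-\|x-x_0\|^\beta\big)_+\,\varphi(y).
\]
This is a density with values in $[1/2,3/2]$. It satisfies Assumption~\ref{ass}, because $|\varphi|\le2$ and $\beta\le1$. The target distribution is $\P_\xi=(1+\delta\varphi/2)\Pb$.

Given $\xi$, generate $100$ independent datasets of size $n$ and run the rule independently on each. Let $O$ consist of all these data and the rule's random seeds. We bound the mutual information $I(\xi;O)$ by the mean Kullback--Leibler divergence from the model $g\equiv1$. We bound the divergence of each observation by its $\chi^2$ divergence. The perturbed contexts have volume at most $(2\delta^{1/\beta})^d$, and $2+d/\beta=1/\gamma$, so
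\[
 I(\xi;O)\le100n\,(2\delta^{1/\beta})^d\,\frac{\delta^2\sigma^2}4=25\cdot2^dc_0^{1/\gamma}k\sigma^2 .
\]

Let $\bar\varphi=\E[\varphi\mid O]$, and let $\mathrm{KL}_O$ be the divergence of the posterior of $\xi$ from its prior. As in \citet{russo2016}, we combine \eqref{eq:subg} with the Donsker--Varadhan inequality to get $\langle u,\bar\varphi\rangle\le\mathrm{KL}_O+\lambda\|u\|_2^2/2$ for all $u$. Taking $u=\bar\varphi/\lambda$ and averaging gives
\[
 \E\|\bar\varphi\|_2^2\le2\lambda I(\xi;O)\le75\cdot2^dc_0^{1/\gamma}\sigma^2\le\sigma^2/20
\]
for a sufficiently small $c_0=c_0(d,\beta)$.

Draw $\xi'$ from the posterior, conditionally independent of $\xi$ given $O$. Let $\psi',\varphi'$ be the corresponding functions. By \eqref{eq:size},
\begin{equation}\label{eq:far}
 \E\|\varphi-\varphi'\|_2^2=2\big(\E\|\varphi\|_2^2-\E\|\bar\varphi\|_2^2\big)\ge\sigma^2/10 .
\end{equation}

\subsubsection{A narrow ball would reveal it}

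Given $\xi$, each of the $100$ balls independently has probability at least $2/3$ of containing $\P_\xi$ and having width at most $w$. By Hoeffding's inequality, more than half of them do so, except with probability $e^{-100/18}<1/160$. The pair $(\xi',O)$ has the same law as $(\xi,O)$, so the same is true for $\P_{\xi'}$.

Two strict majorities intersect. Hence, on an event $\mathcal E$ of probability at least $1-1/80$, one ball of width at most $w$ contains both $\P_\xi$ and $\P_{\xi'}$. Since $\|\varphi-\varphi'\|_2^2\le4\sigma^2$, inequality \eqref{eq:far} gives
\begin{equation}\label{eq:farE}
 \E\big[\|\varphi-\varphi'\|_2^2\,\1_{\mathcal E}\big]\ge\sigma^2/20 .
\end{equation}

On $\mathcal E$, take the coupling of $\P_\xi$ and $\P_{\xi'}$ from Lemma~\ref{lem:cancel}. Integrate \eqref{eq:lip} against it, for both $\psi$ and $\psi'$. Using $\P_\xi\le\frac32\Pb$, we obtain
\begin{align*}
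 \frac\delta2\|\varphi-\varphi'\|_2^2&=\int(\psi-\psi')\,\dd(\P_\xi-\P_{\xi'})\\
 &\le4w\Big(\frac1t+5B\sum_ja_j\Big)+3\Pb(Z_\xi)+3\Pb(Z_{\xi'}).
\end{align*}
The coupling no longer appears, so it need not be chosen measurably. Take expectations on $\mathcal E$, apply \eqref{eq:weights} and \eqref{eq:farE}, and multiply by $t$:
\[
 \frac{\delta t\sigma^2}{40}\le Cw(\log n)^{5/2}+6n^{-5}.
\]
By \eqref{eq:scale}, $\delta t\sigma^2\ge c_0\Gamma_n/(8\log n)\ge c_0/(n\log n)$. For $n\ge n_0$, the term $6n^{-5}$ is thus at most half of the left side. We conclude that $w\ge c\,\Gamma_n/(\log n)^{7/2}$. \qed

\subsection{Proofs of Corollaries~\ref{cor:packing} and~\ref{cor:examples}}\label{app:cor}

\paragraph{Corollary~\ref{cor:packing}.}
Suppose $N(t)\ge2$, and put $k=\min\{N(t),n\}$. Let $\Pb$ be uniform on $k$ outcomes that are pairwise more than $t$ apart in some $\dm$. Then $\rho_k\ge t$, which proves the first inequality.

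For the second, fix $\Pb$, $\mu$, and $2\le k\le n$. A maximal $(t/2)$-separated set yields a partition into at most $N(t/2)$ cells of diameter at most $t$. If $r_{\mu,k}(y)>t$, then the cell of $y$ has mass at most $1/k$. Hence $\Pb\{r_{\mu,k}>t\}\le\min\{1,N(t/2)/k\}$, and this probability is zero if $N(t/2)=1$. Since $\gamma\le1$, we have $(k/n)^\gamma\min\{1,N/k\}\le\min\{1,N/n\}^\gamma$ for all $N$. Therefore
\[
 (k/n)^\gamma\,\Pb\{r_{\mu,k}>t\}\le2\Psi_n/t .
\]
Integrate over $t\in[1/n,1]$, and bound the contribution of $[0,1/n]$ by $1/n$. \qed

\paragraph{Upper bounds in Corollary~\ref{cor:examples}.}
Here constants may depend on the example. Suppose that
\begin{equation}\label{eq:poly}
 N(t)\le\big(Ct^{-1}\log(2/t)\big)^D\qquad\text{for }0<t\le1 .
\end{equation}
Scales $t\le n^{-1/D}$ contribute at most $n^{-1/D}$ to $\Psi_n$. Larger scales contribute $\widetilde O(t^{1-\gamma D}n^{-\gamma})$, and this power of $t$ is largest at an endpoint. So $\Psi_n=\widetilde O(n^{-\min\{\gamma,1/D\}})$, and it suffices to verify \eqref{eq:poly}.

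In ($a$), let $A(y)$ be the $\mu$-average of the variation of $f$ on $(-\infty,y]$. It is uniformly bounded and $\dm(y,y')\le|A(y)-A(y')|$, so \eqref{eq:poly} holds with $D=1$. In ($b$), it follows from $\dm(y,y')\le\|y-y'\|$.

In ($c$), we use the sampling argument of \citet{dudley1978}. Given $N\ge2$ outcomes pairwise more than $t$ apart, draw $l=\lceil2t^{-1}\log N\rceil$ halfspaces from $\mu$. They separate all pairs with positive probability, because $\binom N2e^{-tl}<1$. But $l$ halfspaces produce at most $(l+1)^D$ membership patterns. Hence $N\le(l+1)^D$, which implies \eqref{eq:poly}.

\paragraph{Lower bounds in Corollary~\ref{cor:examples}.}
In ($a$), the last claim of Lemma~\ref{lem:kernel} gives $\rho_2>0$, so $\Gamma_n\ge cn^{-\gamma}$. In ($b$), the uniform mixture of the coordinates gives $\dm(y,y')=\|y-y'\|_1/D$. Since the base density is bounded, $\rho_k\ge ck^{-1/D}$. In ($c$), uniform mixtures of coordinate thresholds on finer and finer grids approximate the same metric uniformly, so the same bound holds. Taking $k=2$ and $k=n$ gives $\Gamma_n\ge cn^{-\min\{\gamma,1/D\}}$. Theorem~\ref{thm:lower} completes the proof. \qed

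\subsection{Proof of Proposition~\ref{prop:lines}}

Two distinct lines share at most one point, so $l$ lines produce at most $(l+1)^2$ membership patterns. The argument of Appendix~\ref{app:cor} gives \eqref{eq:poly} with $D=2$ and an absolute constant. This proves the first claim.

For the second, let the truth be uniform on a uniformly random set $Z\subset\cY$ of size $2n$. Fix data and a random seed for which the event in \eqref{eq:goal} has conditional probability at least $2/3$. The ball $\cU$ is now fixed and has width at most $w$. Let $Z_0$ be the set of observed points. Draw $Z$ from its conditional law given the data and that event. Every $y\notin Z_0$ then lies in $Z$ with probability at most $\eta=3n/(q^2-n)$.

For each possible $Z$, choose a feasible pair for which $Y'=T(S')$ is uniform on $Z$. Mixing over $Z$ gives a feasible pair $(S',S)$ with $S$ independent of $Z$. Therefore $\bar\P=\operatorname{Law}(Y')\in\cU$, and
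\[
 \Pr\{Y'\notin Z_0\}\ge\tfrac12,\qquad\Pr\{Y'=y\mid S\}\le\eta\quad\text{for }y\notin Z_0 .
\]

For a line $\Lambda$, put $m_\Lambda(S)=q\Pr\{Y'\in\Lambda\setminus Z_0\mid S\}$. A uniformly random line contains a given point with probability $1/q$, and two given points with probability less than $1/q^2$. Given $S$, the variable $m_\Lambda$ thus has mean $\Pr\{Y'\notin Z_0\mid S\}\le1$ and variance at most $q\eta$. Since $x\le2(x-1)^2$ for $x\ge2$, we get $\E[m_\Lambda\1\{m_\Lambda>2\}]\le2q\eta$.

For each line, define a transport plan as follows. From each source point $s$ with $m_\Lambda(s)\le2$, move mass according to the conditional law of $S'$ given $S=s$, multiplied by $(q/2)\1\{T(S')\in\Lambda\setminus Z_0\}$. This moves a fraction $m_\Lambda(s)/2\le1$ of the mass at $s$. Leave all other mass in place. The cost $C_\Lambda$ of this plan and the mass $b_\Lambda\le1$ that it moves satisfy
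\[
 \E C_\Lambda\le\varepsilon/2,\qquad\E b_\Lambda\ge\tfrac14-q\eta .
\]
In particular, $\Pr\{C_\Lambda>4\varepsilon\}\le1/8$.

If $C_\Lambda\le4\varepsilon$, then executing the plan with probability $1/4$ is feasible and puts mass at least $b_\Lambda/4$ on $\Lambda$. Hence $w\ge\frac14b_\Lambda\1\{C_\Lambda\le4\varepsilon\}-\bar\P(\Lambda)$ for every line. Averaging over lines gives
\[
 w\ge\frac1{32}-\frac{q\eta}4-\frac1q ,
\]
which exceeds $1/40$ for large $q$. \qed

\end{document}
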